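\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ca}{C_{0,\alpha}}
\newcommand{\ve}{\varepsilon}
\def\qed{\hfill$\blacksquare$\smallskip}

\begin{document}

\title{Temporal variations of the nonlinear stochastic heat equation under sequential sampling: the range of the limits and consequences for parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic heat equation on the line with a fractional Laplacian of order $\alpha\in(1,2]$, drift parameter $\theta$, zero initial value, and space-time white noise multiplied by a Lipschitz coefficient $\sigma$ with $\sigma(0)\neq0$. The solution is observed at one point. Each observation time is chosen from the past of the observed path, and the mesh tends to zero. We determine which constant multiples of the usual limits can be obtained, jointly, for the renormalized quadratic variation and the variation of order $\frac{2\alpha}{\alpha-1}$. It follows that the two drift estimators of Olivera and Tudor, written for unequal steps, can be driven to any point of $[0,\kappa^{-\alpha}\theta]$ and asymptotically cannot leave this interval. Here $\kappa<1$ is the prediction variance of the fractional Brownian motion of index $\frac{\alpha-1}{2\alpha}$. If the times may depend on the past of the whole noise, the interval is $[0,2\theta]$ for every $\alpha$. The main tool is a coupling which shows that, at small scales, the nonlinear solution is no more predictable from its own past than the fractional Brownian motion.
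\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H15, 60G22, 60G25, 62L05.

\vskip0.3cm

{\bf Key Words and Phrases}: stochastic heat equation, fractional Laplacian, fractional Brownian motion, power variation, sequential design, prediction, parameter estimation.

\section{Introduction}

This paper deals with the equation
\begin{equation}\label{eq}
\frac{\partial u_\theta}{\partial t}(t,x)=-\theta(-\Delta)^{\frac\alpha2}u_\theta(t,x)+\sigma(u_\theta(t,x))\dot W(t,x),\qquad t\ge0,\ x\in\R,
\end{equation}
started from $u_\theta(0,\cdot)=0$. Here $W$ is a space-time white noise, $\alpha\in(1,2]$, $\theta>0$, and $\sigma$ is Lipschitz. We always assume $\sigma(0)\ne0$, since otherwise the solution is zero. Put
\[
H=\frac{\alpha-1}{2\alpha},\qquad p=\frac1H=\frac{2\alpha}{\alpha-1}.
\]
Olivera and Tudor \cite{OT} observe $u_\theta(\cdot,x)$ at the times $i/N$. They find the limits of the renormalized quadratic variation and, for even $p$, of the variation of order $p$, and they deduce two consistent estimators of $\theta$. We ask how much of this survives under a {\em sequential design}, in which the observer fixes the next observation time in the light of what has been seen so far. The question is especially natural for the variation of order $p$, whose definition involves neither a normalization nor the lengths of the steps.

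Temporal variations of stochastic heat equations along deterministic partitions go back to \cite{PT} and \cite{Sw}. Central limit theorems are given in \cite{Ch1} and \cite{Ch2}. The nonlinear fractional equation is also treated in \cite{LSY}, and \cite{LHY} covers all real powers larger than or equal to two for a space-time fractional equation. For Brownian motion, a sequential choice of the times does not change the limits, by the strong Markov property; see \cite{HJY} for semimartingales. Partitions that look into the future can give Brownian motion an arbitrary quadratic variation \cite{DOS}. For the fractional Brownian motion (fBm), the $1/H$-variation along level crossings is constructed in \cite{DLMP}, where it is conjectured to differ from the usual one. The dependence of higher order variations on the partition is also studied in \cite{Co} and \cite{DS}. We know of no description of the limits under sequential designs, even for the fBm.

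We consider two kinds of designs, always with mesh tending to zero in probability. A {\em local} design may use the past of $u_\theta(\cdot,x)$, and a {\em global} design may use the past of the whole noise. Theorem \ref{T2} identifies, for each kind, the pairs of constants that can appear in the limits of the two variations. They form an explicit unbounded convex region. For the estimators of \cite{OT}, with each increment renormalized by its own step, Theorem \ref{T3} shows that the set of possible constant limits is
\[
[0,\kappa^{-\alpha}\theta]\ \text{ for local designs},\qquad [0,2\theta]\ \text{ for global designs},
\]
where
\begin{equation}\label{kappa}
\kappa=\frac{\Gamma(2H)\sin(\pi H)}{\Gamma(H+\frac12)^2}.
\end{equation}
For $\alpha=2$ one has $\kappa^{-2}=\frac2\pi\Gamma(\frac34)^4\approx1.4355$. To reach an interior point of the first interval, it is enough to skip some points of an equidistant grid, a bounded number at a time, by a rule which uses only the recorded values and depends on neither $\theta$ nor $\sigma$. So the theorems of \cite{OT} do not extend to sequential designs, and a sharp one-sided bound is what remains.

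The examples are built for the fBm and transferred to (\ref{eq}) by the local approximation of increments used in \cite{PT}, \cite{KSXZ} and \cite{OT}. The observer takes a long step whenever the forecast of the corresponding increment has a prescribed size, and does so on many scales. The lower bound for local designs is harder. An approximation of increments says nothing about conditional laws, and the small nonlinear corrections, observed without error, might reveal the field away from $x$. We show that they give no advantage in the limit (Proposition \ref{P2} and Theorem \ref{T1}). To this end we perturb the noise so as to move the next increment while keeping the past of $u_\theta(\cdot,x)$ exactly unchanged. Three classical ideas enter: the test functions of the Gaussian theory of local nondeterminism (\cite{Pi}, and \cite{HL} for linear heat equations), coupling by change of measure \cite{ATW}, and the averaging over shifts behind H\'ajek's convolution theorem \cite{Ha}. The new element is the construction which keeps the observed path fixed in the nonlinear equation.

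Section 2 presents the solution, the associated fBm and the designs. Section 3 contains the examples and the lower bounds. Section 4 treats the estimators. Section 5 (the Appendix) contains two lemmas on the Green kernel and the coupling.

\section{Preliminaries}

Except in Section 4, we take $\theta=1$ and $x=0$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\R^2)$. The variable $Z$ is standard normal, $\varphi$ is its density and $\mu_q=\E|Z|^q$. Constants $C$ may change from line to line. Note that $0<H\le\frac14$ and $1-2H=\frac1\alpha$.

\subsection{The solution}

Let $L=-(-\Delta)^{\alpha/2}$. Its Green kernel $G(t,\cdot)$ has Fourier transform $e^{-t|\eta|^\alpha}$ for $t>0$, and we set $G(t,\cdot)=0$ for $t\le0$. The space-time convolution with $G$ is denoted by $G*f$. One has $G(t,y)=t^{-1/\alpha}G(1,t^{-1/\alpha}y)$ and (see \cite{DD})
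\begin{equation}\label{Gder}
|\partial_y^jG(1,y)|\le C(1+|y|)^{-1-\alpha-j},\qquad j=0,1,2.
\end{equation}
Scaling and Parseval's identity (as in \cite[Lemma 4]{OT}) give
\begin{gather}
\int_0^t\!\!\int_\R G^2(r,y)\,dydr=Ct^{2H},\qquad \int_0^t\!\!\int_\R G^2(r,y)|y|^{\alpha-1}dydr=Ct^{4H},\label{G1}\\
\int_t^\infty\!\!\int_\R\big(G(r+\delta,y)-G(r,y)\big)^2dydr\le C\delta^2t^{2H-2}.\label{G2}
\end{gather}

We extend $W$ to a white noise on $\R^2$ and denote its Wiener integrals by $W(f)$. Let $\mathcal F_t$ be the completed $\sigma$-field generated by the noise up to time $t$. The mild solution is the unique predictable field with second moments bounded on bounded time intervals such that
\begin{equation}\label{mild}
u(t,z)=\int_0^t\!\!\int_\R G(t-r,z-y)\sigma(u(r,y))W(dr,dy).
\end{equation}
All its moments are bounded on $[0,3]\times\R$; see \cite{DD}, \cite{Wa}. We put $X_t=u(t,0)$, and $\mathcal X_t$ is the completed $\sigma$-field generated by $(X_s)_{s\le t}$.

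We will use the standard regularity estimate from the same references. Replace $\sigma(u)$ in the right-hand side of (\ref{mild}) by a predictable field whose $L^q(\Omega)$-norm is at most $K$, where $q\ge2$. The resulting field $Y$ satisfies, for $s,t\le3$,
\begin{equation}\label{reg}
\|Y(t,z)-Y(s,y)\|_q\le CK\big(|t-s|^H+|z-y|^{\frac{\alpha-1}2}\big).
\end{equation}
If $q>4/H$, Kolmogorov's theorem gives a continuous version of $Y$ whose H\"older seminorm of order $H/2$ on $[0,3]\times[-1,1]$ has $L^q(\Omega)$-norm at most $CK$. The paths of $X$ are H\"older continuous of every order smaller than $H$.

\subsection{The associated fractional Brownian motion}

Let $\Ca^2=\frac{\Gamma(1/\alpha)}{\pi(\alpha-1)}$, and for $t\in\R$ set
\[
k_t(r,y)=\Ca^{-1}\big(G(t-r,y)-G(-r,y)\big),\qquad B_t=W(k_t).
\]
By Parseval's identity,
\[
\|k_t-k_s\|^2=\frac1{2\pi\Ca^2}\int_\R\frac{1-e^{-|t-s||\eta|^\alpha}}{|\eta|^\alpha}d\eta=|t-s|^{2H}.
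\]
Thus $B$ is a standard two-sided fBm of index $H$. The map
\[
f\mapsto f^{t,\delta},\qquad f^{t,\delta}(r,y)=\delta^{H-1}f\big((r-t)/\delta,\,y/\delta^{1/\alpha}\big),
\]
is an isometry of $L^2(\R^2)$, and the normalized increments of $B$ are
\[
\xi(t,\delta):=\delta^{-H}(B_{t+\delta}-B_t)=W(k_1^{t,\delta}).
\]

Two prediction variances govern our results:
\begin{equation}\label{pred}
\Var(B_1\mid\mathcal F_0)=2^{-1/\alpha},\qquad \Var(B_1\mid B_r,\ r\le0)=\kappa .
\end{equation}
The first equals $\Ca^{-2}\int_0^1\int_\R G^2$ and is computed by Parseval's identity. The second is classical. Indeed, by \cite{MVN},
\[
B_t=c_H\int_\R\big((t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\big)d\beta_r,\qquad c_H^2=\frac{\Gamma(2H+1)\sin(\pi H)}{\Gamma(H+\frac12)^2},
\]
for a Brownian motion $\beta$, and by the inversion formula of \cite{PiTa} the processes $\beta$ and $B$ have the same past at time $0$. So the conditional variance is $c_H^2/(2H)$, which is (\ref{kappa}). We have $2^{-1/\alpha}\le\kappa<1$, since the past of $B$ is $\mathcal F_0$-measurable and $B_1$ is correlated with $B_{-1}$.

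The next lemma is a variant of \cite[Proposition 4]{OT}.

\begin{lemma}\label{L1}
Let $D(s,t)=X_t-X_s-\Ca\sigma(X_s)(B_t-B_s)$.
\begin{enumerate}
\item For $q\ge2$, $0<\delta\le1$ and $\delta^{3/4}\le s\le2$, we have $\|D(s,s+\delta)\|_q\le C\delta^{3H/2}$.
\item For every $\ve>0$, almost surely, $\sup_{\ve\le s<t\le1}|D(s,t)|(t-s)^{-5H/4}<\infty$.
\end{enumerate}
\end{lemma}
{\bf Proof: } Put $s'=s-\delta^{3/4}$ and $K(r,y)=G(s+\delta-r,y)-G(s-r,y)$. Then
\begin{align*}
D(s,s+\delta)={}&\int_{s'}^{s+\delta}\!\!\int_\R K\,(\sigma(u)-\sigma(X_{s'}))\,dW+\int_0^{s'}\!\!\int_\R K\sigma(u)\,dW\\
&-\sigma(X_{s'})\int_{-\infty}^{s'}\!\int_\R K\,dW+\Ca(\sigma(X_{s'})-\sigma(X_s))(B_{s+\delta}-B_s).
\end{align*}
By Burkholder's inequality, (\ref{G1}) and (\ref{reg}), the first term has norm at most $C\delta^{3H/2}$. By (\ref{G2}), the next two have norm at most $C\delta^{(1+3H)/4}$. The last has norm at most $C\delta^{7H/4}$. This proves point 1.

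Apply point 1 with $q$ large and use the Borel--Cantelli lemma. Almost surely, for large $j$, we get $|D(s,t)|\le2^{-5jH/4}$ for all $s<t$ in $4^{-j}\mathbb Z\cap[\ve,1]$ with $t-s\le2^{1-j}$. For arbitrary $s,t$ with $2^{-j-1}<t-s\le2^{-j}$, round both points up to this grid. As $X$ and $B$ are H\"older continuous of order $3H/4$, this changes $D$ by $O(2^{-3jH/2})$. Point 2 follows. \qed

\subsection{Sequential designs}

Let $\pi$ be a random finite partition $0=\tau_0<\tau_1<\dots<\tau_N=1$, with $\tau_i=1$ for $i>N$. Its steps are $\Delta_i=\tau_{i+1}-\tau_i$ and its mesh is $|\pi|=\max_i\Delta_i$. We call $\pi$ a {\em design} for a filtration $(\mathcal A_t)$ if every $\tau_i$ is a stopping time and $\tau_{i+1}$ is $\mathcal A_{\tau_i}$-measurable. We treat two cases together, with the following convention:
\[
\text{local designs: }\mathcal A_t=\mathcal X_t,\ v=\kappa;\qquad\text{global designs: }\mathcal A_t=\mathcal F_t,\ v=2^{-1/\alpha}.
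\]
For $q\ge1$ and $t\in[0,1]$, set
\begin{equation}\label{Sq}
S_q(\pi,t)=\sum_{\tau_i<t}\Delta_i^{1-qH}|X_{\tau_{i+1}}-X_{\tau_i}|^q,\qquad I_q(t)=\Ca^q\int_0^t|\sigma(X_s)|^qds.
\end{equation}
When $\tau_i=i/N$, the sums $S_2(\pi,1)$ and $S_p(\pi,1)$ are the variations $V_{N,x}$ and $U_{N,x}$ of \cite{OT}, with limits $I_2(1)$ and $\mu_pI_p(1)$. We say that $(a,b)\in\R^2$ is {\em attainable} if there are designs $\pi_n$ of the given kind such that, in probability,
\begin{equation}\label{att}
|\pi_n|\to0,\qquad S_2(\pi_n,t)\to aI_2(t),\qquad S_p(\pi_n,t)\to bI_p(t)\qquad\text{for all }t\in[0,1].
\end{equation}
The attainable pairs will turn out to form the set
\[
\mathcal D(v)=\{(a,b):\ a\ge v,\ b\ge\psi_v(a)\},\qquad\psi_v(a)=\E\big|\sqrt{a-v}+\sqrt v\,Z\big|^p.
\]
The function $\psi_v$ is strictly convex. Indeed, if $F(m)=\E|m+\sqrt vZ|^p$, then $\psi_v'(v+m^2)=\frac12\int_0^1F''(sm)ds$, and $F''$ is strictly increasing on $[0,\infty)$. Since $\psi_v$ also grows faster than linearly, $\mathcal D(v)$ is the closed convex hull of its graph.

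Finally, for a continuous function $g$ which is bounded below, put
\[
g_*(v)=\inf_{m\in\R}\E g(m+\sqrt vZ).
\]
This quantity is nondecreasing in $v$, and it is continuous in $v$ if $g$ is Lipschitz. If $g$ tends to $+\infty$ at $\pm\infty$, then
\begin{equation}\label{trunc}
(g\wedge K)_*(v)\uparrow g_*(v)\qquad\text{as }K\to\infty .
\end{equation}
To see this, note that the functions $m\mapsto\E(g\wedge K)(m+\sqrt vZ)$ are continuous on the compact space $[-\infty,\infty]$ and increase with $K$, so their minima tend to the infimum of their limit.

\section{Quadratic and higher order variations along sequential designs}

We first construct sampling rules for the fBm. We then bound the predictability of one increment of the nonlinear solution. The two parts are combined in Theorem \ref{T2}.

\subsection{Sampling rules for the fractional Brownian motion}

A {\em rule} of resolution $M$ selects a subset of $\{0,\frac1M,\dots,1\}$ containing $0$ and $1$. A {\em local rule} is a Borel function $R(y)$ of a discrete path $y=(y_{j/M})_{1\le j\le M}\in\R^M$, with $y_0=0$, which has three properties:
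\begin{itemize}
\item the successor of a selected point is determined by the values of $y$ at that point and at the earlier selected points;
\item $R(cy)=R(y)$ for all $c\ne0$;
\item $R$ is constant in a neighborhood of Lebesgue-almost every $y$.
\end{itemize}
A {\em global rule} is a function of the noise such that the event ``$r$ is selected and its successor is $r'$'' depends only on the noise in $[0,r]\times\R$.

Given a rule $R$, let $\Phi_q(y)=\sum(r'-r)^{1-qH}|y_{r'}-y_r|^q$, where $r<r'$ run over consecutive selected points. The {\em value} of $R$ is
\[
e(R)=(e_2(R),e_p(R)),\qquad e_q(R)=\E\Phi_q(B).
\]

Rules $R_0,\dots,R_{n-1}$ of one kind can be {\em concatenated}: we apply $R_k$ on the block $[\frac kn,\frac{k+1}n]$, after rescaling the increments of the path, or the noise, to unit time. The result is a rule of the same kind. By scaling and stationarity, its value is the average of the $e(R_k)$.

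Let $\Phi_{q,n,k}$ be the variable $\Phi_q(B)$ computed on the $k$-th rescaled block. The sequence $(\Phi_{q,n,k})_k$ has the law of the images of $\Phi_q(B)$ under the integer time shifts of $W$. These shifts are mixing, so the covariances tend to zero with the lag. Hence, for every set $\mathcal N\subset\mathbb N$ with natural density $d(\mathcal N)$ and every $t\in[0,1]$,
\begin{equation}\label{lln}
\frac1n\sum_{k\in\mathcal N,\ k<nt}\Phi_{q,n,k}\longrightarrow d(\mathcal N)\,t\,e_q(R)\qquad\text{in }L^2(\Omega).
\end{equation}

\begin{prop}\label{P1}
For each of the two kinds of rules, the closure $\mathcal V$ of the set of values contains $\mathcal D(v)$.
\end{prop}
{\bf Proof: } The set $\mathcal V$ is nonempty, and concatenation shows that it is convex. It therefore suffices to prove that, for every $m>0$,
\begin{equation}\label{curve}
\big(\E|m+\sqrt vZ|^q\big)_{q=2,p}\in\mathcal V.
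\end{equation}

{\it Step 1.} Fix a rational $\ell\in(0,1)$, put $s=1-\ell$, and let $A$ be an event of positive probability. In the global case, assume that $A$ depends on the noise in $[0,s]\times\R$. In the local case, assume that $A$ is the event that the values of $B$ at finitely many rational points of $(0,s]$ lie in a given set, which is invariant under nonzero dilations and has a Lebesgue-null boundary. We claim that
\[
z:=\big(\E[\,|\xi(s,\ell)|^q\mid A]\big)_{q=2,p}\in\mathcal V.
\]

Take any rule $R$ and concatenate $n$ copies of it, where $n$ is such that $s$ and the rational points just mentioned are multiples of $1/n$. All these points are selected, so at time $s$ it is known whether $A$ occurs. If it does, delete all points of $(s,1)$. This gives a rule of the same kind, whose functional is
\[
\frac1n\sum_{k<n}\Phi_{q,n,k}+\one_A\Big(\ell\,|\xi(s,\ell)|^q-\frac1n\sum_{ns\le k<n}\Phi_{q,n,k}\Big).
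\]
By (\ref{lln}), its value tends to $(1-\ell P(A))e(R)+\ell P(A)z$ as $n\to\infty$. Thus the closed set $\mathcal V$ is invariant under a strict contraction with fixed point $z$, and the claim follows.

{\it Step 2.} Take $\ell=1/(2^d+1)$, and rescale time so that $[0,s]$ becomes $[-2^d,0]$ and $\xi(s,\ell)$ becomes $B_1$.

In the local case, let $\mathbf b$ be the vector of the $4^d$ variables $B_r$, $r\in2^{-d}\mathbb Z\cap[-2^d,0)$, and let $\Sigma$ be its covariance matrix. Put
\[
P_d=\frac{\E[B_1\mid\mathbf b]}{(4^{-d}\,\mathbf b^{\top}\Sigma^{-1}\mathbf b)^{1/2}},\qquad P_\infty=\E[B_1\mid B_r,\ r\le0].
\]
The variable $\mathbf b^\top\Sigma^{-1}\mathbf b$ is chi-square with $4^d$ degrees of freedom. So the denominator tends to $1$, and $P_d\to P_\infty$ in probability by martingale convergence. In the global case, put $P_d=W(k_1\one_{[-2^d,0]\times\R})$, which tends to $P_\infty=\E[B_1\mid\mathcal F_0]$.

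Step 1 applies to $A=\{m<|P_d|<m+\ve\}$. In the local case this is because $|P_d|$ is invariant under dilations of $\mathbf b$, and the boundary lies in the zero set of a nonzero polynomial. Letting $d\to\infty$, we find that
\[
\big(\E[\,|B_1|^q\mid m<|P_\infty|<m+\ve]\big)_{q=2,p}\in\mathcal V.
\]
By (\ref{pred}), $P_\infty$ and $B_1-P_\infty$ are independent centered Gaussian variables with variances $1-v>0$ and $v$. Letting $\ve\to0$ gives (\ref{curve}). \qed

\subsection{The nonlinear case: prediction of one increment}

Given $\mathcal F_t$, the variable $\xi(t,\delta)$ is Gaussian with variance $2^{-1/\alpha}$. The following key estimate says that, given only the past of $X$, it keeps a Gaussian component of variance $\kappa$ in the limit.

\begin{prop}\label{P2}
Let $g$ be bounded and Lipschitz, let $\gamma<g_*(\kappa)$, and let $c_0,t_*>0$. There is a constant $C$ such that
\begin{equation}\label{key}
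\E\big[\one_A\big(g(\xi(t,\delta))-\gamma\big)\big]\ge-C\delta^{H/32}
\end{equation}
for all $t\in[t_*,2]$, all $\delta\in(0,1]$, and all $A\in\mathcal X_t$ contained in $\{|\sigma(X_t)|\ge c_0\}$.
\end{prop}
{\bf Proof: } See Section 5.2. \qed

A first consequence is the exact asymptotic error of the best nonlinear forecast.

\begin{theorem}\label{T1}
For every $t\in(0,1]$, as $\delta\downarrow0$,
\[
\delta^{-2H}\Var(X_{t+\delta}\mid\mathcal X_t)\longrightarrow\kappa\,\Ca^2\,\sigma^2(X_t)\qquad\text{in }L^1(\Omega).
\]
\end{theorem}
{\bf Proof: } Call the two sides $V_\delta$ and $V$, and write $\xi=\xi(t,\delta)$. By Lemma \ref{L1},
\[
V_\delta^{1/2}-\Ca|\sigma(X_t)|\Var(\xi\mid\mathcal X_t)^{1/2}\to0\qquad\text{in }L^2(\Omega).
\]
Let $g_m(y)=(y-m)^2\wedge K$. The number $\kappa_K=(g_m)_*(\kappa)$ does not depend on $m$, and $\kappa_K\uparrow\kappa$ by (\ref{trunc}). Apply (\ref{key}) to $A=\{|\sigma(X_t)|\ge c_0,\ \E[g_m(\xi)\mid\mathcal X_t]<\gamma\}$. Since $c_0>0$ and $\gamma<\kappa_K$ are arbitrary, we get
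\[
\E[g_m(\xi)\mid\mathcal X_t]\ge\kappa_K-o_P(1)\qquad\text{on }\{\sigma(X_t)\ne0\}.
\]
This holds uniformly for $m$ in compact sets, because $g_m$ is Lipschitz in $m$. We may therefore substitute $m=\E[\xi\mid\mathcal X_t]$, which is bounded in $L^2(\Omega)$. It follows that $(V-V_\delta)^+\to0$ in probability, and in $L^1(\Omega)$ by domination.

It remains to show $\limsup\E V_\delta\le\E V$. By (\ref{pred}), there are finitely many $r_j<0$ and $c_j\in\R$ such that $f=k_1-\sum_jc_jk_{r_j}$ satisfies $\|f\|^2\le\kappa+\ve$. By Lemma \ref{L1} and (\ref{reg}),
\[
\delta^{-H}\Big(X_{t+\delta}-X_t-\sum_jc_j(X_{t+r_j\delta}-X_t)\Big)-\Ca\sigma(X_{t-\sqrt\delta})W(f^{t,\delta})\to0\qquad\text{in }L^2(\Omega).
\]
The part of $W(f^{t,\delta})$ which comes from times before $t-\sqrt\delta$ has vanishing variance, and the rest is independent of $X_{t-\sqrt\delta}$. Hence $\limsup\E V_\delta\le(\kappa+\ve)\Ca^2\E\sigma^2(X_t)$. \qed

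\subsection{The range of the limits}

The polynomial rate in (\ref{key}) lets us pass to random times and to random steps of arbitrarily different sizes. For a design, write $\xi_i=\xi(\tau_i,\Delta_i)$.

\begin{prop}\label{P3}
Let $\pi_n$ be designs of one kind with $|\pi_n|\to0$ in probability. Let $g$ be locally Lipschitz with limit $+\infty$ at $\pm\infty$, and with $g_*(v)<\infty$. For $0<s<s'\le1$, on the event that $\sigma(X)$ has no zero in $[s,s']$,
\[
\sum_{s\le\tau_i<s'}\Delta_i\,g(\xi_i)\ge(s'-s)g_*(v)-o_P(1).
\]
\end{prop}
{\bf Proof: } By (\ref{trunc}), it is enough to prove the inequality for bounded Lipschitz $g$. Fix $\gamma<g_*(v)$, $c_0>0$ and a large integer $J$. In both cases (\ref{key}) holds with $\mathcal A_t$ in place of $\mathcal X_t$; in the global case it holds with $C=0$. Define
\[
A_i=\{s\le\tau_i<s',\ |\sigma(X_{\tau_i})|\ge2c_0,\ \Delta_i\le2^{-J}\},\qquad
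\zeta_i=\frac{X_{\tau_{i+1}}-X_{\tau_i}}{\Ca\sigma(X_{\tau_i})\Delta_i^H}\ \text{ on }A_i,
\]
with $\zeta_i=0$ outside $A_i$, and let $\bar g_i=\E[g(\zeta_i)\mid\mathcal A_{\tau_i}]$. By point 2 of Lemma \ref{L1},
\begin{equation}\label{close}
\max_i\one_{A_i}|\zeta_i-\xi_i|\to0\qquad\text{in probability}.
\end{equation}
The variables $\one_{A_i}\Delta_i(g(\zeta_i)-\bar g_i)$ are martingale differences, so their sum has second moment at most $C\E|\pi_n|\to0$. We will show that, with $C$ independent of $J$,
\begin{equation}\label{goal}
\limsup_{n\to\infty}\ \E\sum_i\one_{A_i}\Delta_i(\gamma-\bar g_i)^+\le C2^{-JH/64}.
\end{equation}
On $\{\min_{[s,s']}|\sigma(X)|\ge2c_0,\ |\pi_n|\le2^{-J}\}$, the event $A_i$ reduces to $\{s\le\tau_i<s'\}$. The proposition thus follows from (\ref{goal}) by letting $J\to\infty$, $c_0\to0$ and $\gamma\uparrow g_*(v)$.

Let $A_i'=A_i\cap\{\bar g_i<\gamma\}\in\mathcal A_{\tau_i}$. The expectation in (\ref{goal}) equals $\E\sum_i\one_{A_i'}\Delta_i(\gamma-g(\zeta_i))$. Put $\beta=H/128$ and $\eta_j=2^{-j(1+\beta)}$. Say that step $i$ has level $j$ if $2^{-j-1}<\Delta_i\le2^{-j}$. In this case, round $\tau_i$ and $\Delta_i$ up to multiples $\tau_i^+$ and $\Delta_i^+$ of $\eta_j$. The process $B$ is H\"older continuous of some order $H'$ with $(1+\beta)H'>H$, so
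\[
\max_i|\xi(\tau_i^+,\Delta_i^+)-\xi_i|\to0\qquad\text{in probability}.
\]
By (\ref{close}), the uniform continuity of $X$ and bounded convergence, the expectation in (\ref{goal}) is, up to $o(1)$,
\[
\E\sum_i\one_{A_i'\cap\{|\sigma(X_{\tau_i^+})|\ge c_0\}}\Delta_i^+\big(\gamma-g(\xi(\tau_i^+,\Delta_i^+))\big)
=\sum_{j\ge J}\sum_{t,\delta}\delta\,\E\big[\one_{A(j,t,\delta)}\big(\gamma-g(\xi(t,\delta))\big)\big].
\]
Here $A(j,t,\delta)$ is the event that $|\sigma(X_t)|\ge c_0$ and that, for some step $i$ of level $j$, the event $A_i'$ occurs and $(\tau_i^+,\Delta_i^+)=(t,\delta)$. There is at most one such $i$, because $\eta_j\le2^{-j-1}$ for $J$ large. Since $\tau_i\le t$ for this $i$, we have $A(j,t,\delta)\in\mathcal A_t$.

At level $j$ there are at most $C2^{j(1+2\beta)}$ pairs $(t,\delta)$. By (\ref{key}), each contributes at most $C2^{-j(1+H/32)}$. Summing over $j\ge J$ gives (\ref{goal}). \qed

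We can now prove the main result.

\begin{theorem}\label{T2}
Let $\alpha\in(1,2]$, and let $\sigma$ be Lipschitz with $\sigma(0)\ne0$. Take $v=\kappa$ for local designs and $v=2^{-1/\alpha}$ for global designs.
\begin{enumerate}
\item If $\pi_n$ are designs with $|\pi_n|\to0$ in probability, then for all $q\ge1$ and $\ve>0$,
\[
P\big(S_q(\pi_n,1)<v^{q/2}\mu_qI_q(1)-\ve\big)\to0.
\]
\item A pair $(a,b)$ is attainable if and only if it belongs to $\mathcal D(v)$.
\item If $(a,b)$ is an interior point of $\mathcal D(v)$, there are an integer $M=M(\alpha,a,b)$ and designs satisfying (\ref{att}) such that
\[
\{i/n:0\le i\le n\}\subset\pi_n\subset\{i/(Mn):0\le i\le Mn\}.
\]
In the local case, $\tau_{i+1}$ is a function of $X_{\tau_0},\dots,X_{\tau_i}$, and this function does not depend on $\sigma$.
\end{enumerate}
\end{theorem}
{\bf Proof: } {\it The lower bounds.} Fix $0<s<s'\le1$. Let $\underline\sigma$ and $\overline\sigma$ be the minimum and maximum of $\Ca|\sigma(X)|$ on $[s,s']$, and let $\Sigma_q=\sum_{s\le\tau_i<s'}\Delta_i|\xi_i|^q$. Minkowski's inequality and point 2 of Lemma \ref{L1} give
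\begin{equation}\label{mink}
\underline\sigma\,\Sigma_q^{1/q}-o_P(1)\le\big(S_q(\pi_n,s')-S_q(\pi_n,s)\big)^{1/q}\le\overline\sigma\,\Sigma_q^{1/q}+o_P(1).
\end{equation}
For $g(y)=|y|^q$ we have $g_*(v)=v^{q/2}\mu_q$. Proposition \ref{P3} thus yields
\[
S_q(\pi_n,s')-S_q(\pi_n,s)\ge v^{q/2}\mu_q\,\underline\sigma^q(s'-s)-o_P(1),
\]
an inequality which is trivial when $\underline\sigma=0$. Summing over a fixed subdivision of $[\ve',1]$, refining it and letting $\ve'\to0$ proves point 1.

Suppose now that (\ref{att}) holds, and fix $\eta>0$. Since $\sigma(0)\ne0$, we can choose $s$ small and $s'=2s$ so that $0<\overline\sigma\le(1+\eta)\underline\sigma$ with positive probability. On this event, (\ref{mink}) shows that, up to $o_P(1)$, the ratios $\Sigma_2/s$ and $\Sigma_p/s$ are within a factor $(1+\eta)^p$ of $a$ and $b$, respectively. Apply Proposition \ref{P3} to $g(y)=|y|^p-\lambda y^2$ and let $\eta\to0$. We obtain
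\[
b-\lambda a\ge g_*(v)=\inf_{r\ge v}\big(\psi_v(r)-\lambda r\big)\qquad\text{for all }\lambda\in\R.
\]
Extended by $+\infty$ on $(-\infty,v)$, the function $\psi_v$ is convex and lower semicontinuous, so it is the supremum of its affine minorants. Hence $(a,b)\in\mathcal D(v)$.

{\it The construction.} Let $R$ be a rule of resolution $M$, and apply it on the $k$-th block of length $1/n$, now with $X$ as the path. This block contributes $\frac1n\Phi_q(y^{n,k})$ to $S_q$, where we put, for $r\in\{\frac1M,\dots,1\}$,
\[
y^{n,k}_r=n^H(X_{(k+r)/n}-X_{k/n}),\qquad b^{n,k}_r=n^H(B_{(k+r)/n}-B_{k/n}),\qquad c_{n,k}=\Ca\sigma(X_{k/n}).
\]
All these variables have bounded moments, and $\Phi_q(y)\le C|y|^q$. So the blocks with $k<n^{1/4}$ are negligible. For the other blocks, Lemma \ref{L1} shows that $y^{n,k}-c_{n,k}b^{n,k}\to0$ in every $L^r(\Omega)$, uniformly in $k$. We claim that
\begin{equation}\label{transfer}
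\max_{n^{1/4}\le k<n}\E\big|\Phi_q(y^{n,k})-|c_{n,k}|^q\Phi_{q,n,k}\big|\to0.
\end{equation}

For a global rule this is immediate, since the same points are selected in both terms. For a local rule, $\Phi_q(cy)=|c|^q\Phi_q(y)$. Take any sequence of indices $k$, and a subsequence along which $(c_{n,k},b^{n,k})$ converges in law to some $(c_\infty,b_\infty)$. The vector $b_\infty$ has a density. The set of continuity points of $\Phi_q$ has full Lebesgue measure, contains $0$ and is invariant under dilations, so it contains $c_\infty b_\infty$ almost surely. The continuous mapping theorem and uniform integrability give (\ref{transfer}).

By (\ref{lln}), the measures $\frac1n\sum_{k\in\mathcal N,\,k<n}\Phi_{q,n,k}\delta_{k/n}$ converge weakly in probability to $d(\mathcal N)e_q(R)\,dt$ on $[0,1]$. We integrate the continuous function $\Ca^q|\sigma(X)|^q$ and use (\ref{transfer}). The contribution to $S_q(\cdot,t)$ of the blocks with index in $\mathcal N$ then tends in probability to $d(\mathcal N)e_q(R)I_q(t)$.

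By Proposition \ref{P1}, an interior point of $\mathcal D(v)$ lies in a triangle whose vertices are values $e(R_1)$, $e(R_2)$, $e(R_3)$. Split $\mathbb N$ into three sets whose densities are its barycentric coordinates, and use $R_j$ on the blocks with index in the $j$-th set. This proves point 3, with $M$ a common multiple of the three resolutions.

By monotonicity, the convergence in (\ref{att}) is uniform in $t$, in probability. A diagonal argument then shows that the attainable set is closed. It therefore contains $\mathcal D(v)$, and point 2 is proved. \qed

\begin{remark}\label{R1}
\begin{enumerate}
\item The constant in point 1 is optimal for $q=2$ and $q=p$, since $(v,v^{p/2}\mu_p)\in\mathcal D(v)$. We never need $p$ to be an integer.

\item Unequal steps alone are harmless. For deterministic partitions with vanishing mesh, the $\xi_i$ are standard normal, and their correlations tend to zero uniformly at any fixed positive distance. So $\Sigma_q\to(s'-s)\mu_q$. Together with (\ref{mink}) and $\E S_q(\pi,s)\le C(s+|\pi|)$, this gives (\ref{att}) with the pair $(1,\mu_p)$ of \cite{OT}.

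\item We give no estimate of $M$, but skipping single points already changes the limit. In each block of four equal steps, skip the third observation when the second increment is larger than the first in absolute value. Let $\varrho_j=\E[B_1(B_{j+1}-B_j)]$ and $Q(y,z)=2^{1/\alpha}(y+z)^2-y^2-z^2$. Regression on the sum and the difference of the first two increments gives
\[
a=1+\frac{Q(\varrho_1,\varrho_2)-Q(\varrho_2,\varrho_3)}{4\pi\sqrt{1-\varrho_1^2}}.
\]
This exceeds $1$, because $\varrho_1<\varrho_2<\varrho_3<0$.
\end{enumerate}
\end{remark}

\section{Application to parameter estimation}

We return to (\ref{eq}) with arbitrary $\theta>0$ and $x\in\R$.

\subsection{The parametrized equation}

By the scaling of $G$ and of the noise, the field $(t,y)\mapsto u_\theta(t,x+\theta^{1/\alpha}y)$ solves (\ref{mild}) with coefficient $\theta^{-1/(2\alpha)}\sigma$ and another white noise. This transformation changes neither time nor the two filtrations. So Section 3 applies to $X_t=u_\theta(t,x)$, with
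\begin{equation}\label{Itheta}
I_q(t)=\Ca^q\,\theta^{-\frac q{2\alpha}}\int_0^t|\sigma(X_s)|^qds .
\end{equation}

\subsection{Estimation of the drift parameter}

Assume that $\alpha$ and $\sigma$ are known. For a design $\pi$, let
\[
\widehat\theta_1(\pi)=\left(\frac{S_2(\pi,1)}{\Ca^2\sum_i\Delta_i\sigma^2(X_{\tau_{i+1}})}\right)^{-\alpha},\qquad
\widehat\theta_2(\pi)=\left(\frac{S_p(\pi,1)}{\mu_p\Ca^p\sum_i\Delta_i|\sigma(X_{\tau_{i+1}})|^p}\right)^{-(\alpha-1)}.
\]
For $\tau_i=i/N$, these are the estimators $\widehat\theta_{N,1}$ and $\widehat\theta_{N,2}$ of \cite{OT}.

\begin{theorem}\label{T3}
Let $\alpha\in(1,2]$, and let $\sigma$ be Lipschitz with $\sigma(0)\ne0$. Put $c_*=\kappa^{-\alpha}$ for local designs and $c_*=2$ for global designs.
\begin{enumerate}
\item If $\pi_n$ are designs with $|\pi_n|\to0$ in probability, then $P(\widehat\theta_j(\pi_n)>c_*\theta+\ve)\to0$ for $j=1,2$ and every $\ve>0$.
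\item For every $c\in[0,c_*]$, there are designs with mesh tending to zero along which both estimators converge to $c\theta$ in probability. If $0<c<c_*$, they can be taken as in point 3 of Theorem \ref{T2}, and in the local case the same rules work for all $\theta$ and $\sigma$.
\end{enumerate}
\end{theorem}
{\bf Proof: } In both cases $c_*=v^{-\alpha}$. The sums in the denominators are Riemann sums of continuous functions, and their limits are positive since $\sigma(0)\ne0$. Also $\frac p2(\alpha-1)=\alpha$. Point 1 thus follows from (\ref{Itheta}) and point 1 of Theorem \ref{T2}.

Let $0<c<c_*$ and $a=c^{-1/\alpha}>v$. Writing a Gaussian variable of variance $a$ as a sum of independent ones of variances $a-v$ and $v$, and using the strict convexity of $\psi_v$, we get
\[
\mu_pa^{p/2}=\E\,\psi_v\big(v+(a-v)Z^2\big)>\psi_v(a).
\]
So $(a,\mu_pa^{p/2})$ is an interior point of $\mathcal D(v)$. Along the designs given by Theorem \ref{T2}, both estimators tend to $a^{-\alpha}\theta=c\theta$. The endpoints $c=0$ and $c=c_*$ follow by a diagonal argument. \qed

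\begin{remark}
\begin{enumerate}
\item Agreement between the two estimators is no evidence of their validity, since they can converge to the same wrong value.

\item The parameter $\theta$ remains identifiable. If $|\pi|\le N^{-2}$, the recorded values determine all the $X_{i/N}$ up to $O(N^{-3H/2})$. The estimators of \cite{OT}, computed on this coarser grid, are consistent.

\item The estimator of $\alpha$ in \cite{OT} stays consistent along the designs of point 3 of Theorem \ref{T2}. It uses only the exponent relating the sum of squared increments, of order $n^{1/\alpha}$, to the number of observations, of order $n$.
\end{enumerate}
\end{remark}

\section{Appendix}

Fix an even function $\chi\in C_c^\infty(\R)$ which is nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$.

\subsection{Two lemmas on the Green kernel}

The first lemma provides a shift of the noise which is invisible in the past of $B$ and has an almost maximal effect on $B_1$.

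\begin{lemma}\label{L2}
For every $\ve>0$ there is $\phi\in C_c^\infty(\R^2)$, even in space and with $\phi(s,0)=0$ for $s\le0$, such that $h=(\partial_s-L)\phi$ satisfies $\|h\|=1$ and $\langle h,k_1\rangle^2\ge\kappa-\ve$.
\end{lemma}
{\bf Proof: } For $\phi\in C_c^\infty(\R^2)$ with $\phi(0,0)=0$, we have $G*h=\phi$, and so
\[
\langle h,k_1\rangle=\frac{\phi(1,0)}{\Ca},\qquad\|h\|^2=\frac1{4\pi^2}\iint(\omega^2+|\eta|^{2\alpha})|\widehat\phi(\omega,\eta)|^2d\omega d\eta.
\]
We must make $\langle h,k_1\rangle^2/\|h\|^2$ at least $\kappa-\ve$. By the reflection formula for $\Gamma$,
\[
A(\omega):=\frac1{2\pi}\int_\R\frac{d\eta}{\omega^2+|\eta|^{2\alpha}}=\frac{|\omega|^{-1-2H}}{2\alpha\cos(\pi H)}=\Ca^2\,\Gamma(2H+1)\sin(\pi H)\,|\omega|^{-1-2H}.
\]

First prescribe the trace $\phi(\cdot,0)=f\in C_c^\infty((0,\infty))$. Put
\[
m_n(\omega,\eta)=\frac{\chi(\eta/n)}{\omega^2+(\eta^2+1/n)^\alpha},\qquad A_n(\omega)=\frac1{2\pi}\int_\R m_n(\omega,\eta)d\eta,\qquad\widehat\phi_n=\frac{\widehat f\,m_n}{A_n}.
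\]
Then $\phi_n$ is a real Schwartz function, even in space, with trace $f$. Since $(\omega^2+|\eta|^{2\alpha})m_n\le1$ and $A_n\uparrow A$,
\[
\|(\partial_s-L)\phi_n\|^2\le\frac1{2\pi}\int_\R\frac{|\widehat f|^2}{A_n}d\omega\longrightarrow\mathcal E(f):=\frac1{2\pi}\int_\R\frac{|\widehat f|^2}Ad\omega.
\]
For large $K$, multiplying $\phi_n$ by $\chi(s/K)\chi(y/K)$ keeps the trace and changes the left-hand side arbitrarily little. It thus suffices to show that $\sup_ff(1)^2/(\Ca^2\mathcal E(f))\ge\kappa$.

Let $\beta=H+\frac12$. For $g\in C_c^\infty((0,\infty))$ with $\int g=0$, define $f(s)=\Gamma(\beta)^{-1}\int(s-r)_+^{\beta-1}g(r)dr$. This function is smooth and supported in $(0,\infty)$. Both $f$ and $f'$ are $O(s^{\beta-2})$ at infinity, and $|\widehat f(\omega)|=|\omega|^{-\beta}|\widehat g(\omega)|$. The cutoffs $f\chi(\cdot/K)$ converge to $f$ in $W^{1,2}(\R)$, and $\mathcal E$ is continuous on this space. So $f$ may be used in the supremum, and it gives
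\[
\frac{f(1)^2}{\Ca^2\mathcal E(f)}=c_H^2\,\frac{\big(\int_0^1(1-r)^{\beta-1}g(r)dr\big)^2}{\int_0^\infty g^2(r)dr}.
\]
Such functions $g$ are dense in $L^2(0,\infty)$. The supremum of the right-hand side is therefore $c_H^2/(2H)=\kappa$. \qed

The second lemma shows that a square integrable source can prevent an impulse at $y\ne0$ from ever reaching the origin.

\begin{lemma}\label{L3}
For $y\ne0$, let $\widetilde G_y(s,z)=\chi(s/|y|^\alpha)\chi((z-y)/|y|)G(s,z-y)$. There are functions $F_y(s,z)$, jointly measurable and zero for $s\le0$, such that
\[
\widetilde G_y(s,z)=G(s,z-y)+(G*F_y)(s,z),\qquad\|F_y\|^2=C|y|^{-1-\alpha}.
\]
Moreover, $\widetilde G_y(s,z)=0$ unless $|y|\le2|z|$.
\end{lemma}
{\bf Proof: } For $s>0$, let $U(s,z)=(\chi(s)\chi(z)-1)G(s,z)$ and $F=(\partial_s-L)U$. For $s\le\frac14$, the function $U(s,\cdot)$ is supported in $\{|z|\ge\frac14\}$. On this set, (\ref{Gder}) and the identity $\partial_sG=-(G+z\partial_zG)/(\alpha s)$ give
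\[
|\partial_z^jG(s,z)|\le Cs|z|^{-1-\alpha-j}\quad(j\le2),\qquad|\partial_sG(s,z)|\le C|z|^{-1-\alpha}.
\]
Hence $U(s,\cdot)=O(s)$ in $W^{2,2}(\R)$ and $\partial_sU(s,\cdot)$ is bounded in $L^2(\R)$. The same bounds clearly hold for $s\in[\frac14,\frac12]$. For $s>\frac12$ we have $U=-G$ and $F=0$. Thus $F\in L^2(\R^2)$, and $U=G*F$ by Duhamel's formula. By scaling, we can take $F_y(s,z)=|y|^{-1-\alpha}F(s/|y|^\alpha,(z-y)/|y|)$. The last assertion holds because $|z-y|\le|y|/2$ on the support of $\widetilde G_y$. \qed

\subsection{Proof of Proposition \ref{P2}}

We may assume that $g\ge0$ and that $\delta$ is small. Choose $\phi$ and $h$ as in Lemma \ref{L2}, so that $\nu=\langle h,k_1\rangle$ satisfies $g_*(\nu^2)\ge\gamma$. Let $\phi$ be supported in $[-R,R]^2$. Set
\[
t_0=t-R\delta>0,\qquad\mathcal S=[t_0,t]\times\R,\qquad\sigma_0=\sigma(X_{t_0}),\qquad h_\delta=h^{t,\delta},\qquad\phi_\delta=G*h_\delta=\delta\phi^{t,\delta},
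\]
\[
\ell=\delta^{1/4},\qquad\Lambda=\delta^{-H/64},\qquad w(z)=1\wedge(z^2\delta^{-2/\alpha}).
\]
Let $\one_o$ be the indicator of the points whose space coordinate lies outside $[-\ell,\ell]$. Since $\phi$ is smooth, even in space and zero on $(-\infty,0]\times\{0\}$, and since $|h(s,y)|\le C(1+|y|)^{-1-\alpha}$, we have
\begin{equation}\label{phi}
|\phi_\delta(s,z)|\le C\delta^Hw(z)\ \text{ on }\mathcal S,\qquad\|\one_oh_\delta\|\le C\delta^{3/8}.
\end{equation}
Fix $\lambda\in[-\Lambda,\Lambda]$. We will shift the noise by $\lambda h_\delta$ plus a small adapted correction, without changing $X$ on $[0,t]$. Constants do not depend on $t$, $\delta$, $\lambda$ or $A$.

\medskip
{\it Step 1: localization of sources.} We will divide by $\sigma$, which we can bound below only near the observation point. So we first replace any source by one supported near that point, with the same effect there. On $L^2(\mathcal S)$, consider the operator
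\[
(\mathcal Kf)(s,z)=\int_{t_0}^s\int_{|y|>\ell}F_y(s-r,z)f(r,y)\,dydr.
\]
By Lemma \ref{L3}, its squared Hilbert--Schmidt norm is at most $C\delta\ell^{-\alpha}\le C\delta^{1/2}\le\frac14$. Define
\[
\Pi f=(1-\one_o)(I+\mathcal K)^{-1}f,\qquad f_o=\one_o(I+\mathcal K)^{-1}f.
\]
Then $f_o=\one_of-\one_o\mathcal Kf_o$ and $\Pi f-f=-(f_o+\mathcal Kf_o)$. Hence
\begin{equation}\label{Pi1}
\|\Pi f-f\|\le3\|\one_of\|.
\end{equation}
By Lemma \ref{L3}, $G*(f_o+\mathcal Kf_o)(s,z)=\iint\widetilde G_y(s-r,z)f_o(r,y)\,dydr$, which is zero for $|z|\le\ell/2$. For the other values of $z$ we have $w(z)=1$. By (\ref{G1}) and the Cauchy--Schwarz inequality, on $\mathcal S$,
\begin{equation}\label{Pi2}
|G*f|\le C\delta^H\|f\|,\qquad|G*(\Pi f-f)|(s,z)\le C\delta^H\|f\|\,w(z).
\end{equation}
The Neumann series shows that $\Pi f$ up to time $s$ depends only on $f$ up to time $s$. So $\Pi$ preserves predictability.

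\medskip
{\it Step 2: a second solution with the same trace.} Fix $q>4/H$. Consider the Banach space of predictable fields $\rho$ on $\mathcal S$, zero for $z=0$, with finite norm
\[
[\rho]=\sup_{(s,z)\in\mathcal S,\ z\ne0}\|\rho(s,z)\|_q/w(z).
\]
Given $\rho$, put $\Theta=\sigma(u+\rho)-\sigma(u)$, and define on $\mathcal S$
\begin{align*}
f_1(s,z)&=\int_{t_0}^s\!\int_\R F_y(s-r,z)\Theta(r,y)W(dr,dy),\qquad f=\lambda\sigma_0h_\delta+f_1,\\
(\Psi\rho)(s,z)&=\lambda\sigma_0\phi_\delta(s,z)+\int_{t_0}^s\!\int_\R\widetilde G_y(s-r,z)\Theta(r,y)W(dr,dy)+G*(\Pi f-f)(s,z).
\end{align*}
Here $f_1$ is a stochastic integral with values in $L^2(\mathcal S)$. We have $\|\Theta(r,y)\|_q\le C[\rho]w(y)$. Burkholder's inequality in Hilbert space and Lemma \ref{L3} give
\begin{equation}\label{f1}
\big(\E\|f_1\|^q\big)^{2/q}\le C[\rho]^2\,\delta\int_\R|y|^{-1-\alpha}w^2(y)\,dy=C[\rho]^2.
\end{equation}
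The integral converges at the origin because $w^2$ vanishes there to order four. On the support of $\widetilde G_y(\cdot,z)$ we have $w(y)\le4w(z)$. By (\ref{G1}), the stochastic integral in $\Psi\rho$ therefore has $L^q(\Omega)$-norm at most $C\delta^H[\rho]w(z)$.

Since $\sigma$ is Lipschitz, the same estimates hold for differences. With (\ref{phi}) and (\ref{Pi2}), we obtain
\[
[\Psi\rho-\Psi\rho']\le C\delta^H[\rho-\rho'],\qquad[\Psi0]\le C|\lambda|\delta^H.
\]
For small $\delta$, the map $\Psi$ has a fixed point $\rho$, and $[\rho]\le C\Lambda\delta^H\le C$.

Let $u'=u$ before $t_0$ and $u'=u+\rho$ on $\mathcal S$. The functional $f\mapsto(G*f)(s,z)$ is bounded on $L^2(\mathcal S)$, so it commutes with the stochastic integral defining $f_1$. Lemma \ref{L3} then turns the fixed point equation into
\begin{equation}\label{uprime}
u'(s,z)=\int_0^s\!\!\int_\R G(s-r,z-y)\sigma(u'(r,y))W(dr,dy)+(G*\Pi f)(s,z),\qquad s\le t.
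\end{equation}
We take the continuous version of the right-hand side. Since $\rho(\cdot,0)=0$, almost surely
\begin{equation}\label{trace}
u'(s,0)=X_s\qquad\text{for all }s\le t.
\end{equation}

\medskip
{\it Step 3: the correction is small.} Let $\Xi$ be the supremum of $|u'-X_{t_0}|$ over $[t_0,t]\times[-\ell,\ell]$. Apply the H\"older bound following (\ref{reg}) to the first term of (\ref{uprime}), and apply (\ref{Pi1})--(\ref{f1}) to the second. This gives
\[
\E\,\Xi\le C(\ell^{H/2}+\Lambda\delta^H)\le C\delta^{H/8}.
\]
Let $T_1$ be the first $s\in[t_0,t]$ at which $\min_{|z|\le\ell}|\sigma(u'(s,z))|\le c_0/2$, with $\inf\emptyset=\infty$. For times in $[t_0,T_1\wedge t)$, define
\[
\mathfrak e=\frac{\Pi f}{\sigma(u')}-\lambda h_\delta,
\]
where the quotient is taken to be $0$ for $|z|>\ell$. Put $\ve=\delta^{H/16}$. Let $T$ be the minimum of $T_1$ and the first $s$ at which $\int_{t_0}^s\int_\R\mathfrak e^2=\ve^2$. Set $\mathfrak e=0$ at times outside $[t_0,T\wedge t)$. Then $\|\mathfrak e\|\le\ve$, and (\ref{Pi1}) gives
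\[
\|\mathfrak e\|\le C\big(\|f_1\|+\Lambda(1+|\sigma_0|)\|\one_oh_\delta\|+\Lambda\,\Xi\big).
\]
So $\E\|\mathfrak e\|\le C\Lambda\delta^{H/8}$.

On $A$ we have $|\sigma(u'(t,0))|\ge c_0$ by (\ref{trace}). Thus, on $A\cap\{T\le t\}$, either $\|\mathfrak e\|=\ve$ or $2\,\mathrm{Lip}(\sigma)\,\Xi\ge c_0/2$. By Markov's inequality,
\begin{equation}\label{bad}
P(A\cap\{T\le t\})\le C\Lambda\delta^{H/16}.
\end{equation}

\medskip
{\it Step 4: change of measure.} Let $W_1=W+\mathfrak e\,dr\,dy$ and $W_2=W_1+\lambda h_\delta\,dr\,dy$, where $h_\delta$ is now used on its whole support, including the times after $t$. By Girsanov's theorem, $W_j$ is a white noise under $Q_j$, where
\[
\frac{dQ_1}{dP}=\exp\Big(-\iint\mathfrak e\,dW-\tfrac12\|\mathfrak e\|^2\Big),\qquad\frac{dQ_2}{dQ_1}=\exp\big(-\lambda W_1(h_\delta)-\tfrac12\lambda^2\big).
\]
Moreover,
\begin{equation}\label{tv}
\E\big|dQ_1/dP-1\big|\le(e^{\ve^2}-1)^{1/2}\le2\ve.
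\end{equation}

Let $\bar u$ be the solution of (\ref{mild}) driven by $W_2$, under $Q_2$. Between $t_0$ and $T\wedge t$ we have $\sigma(u')(\mathfrak e+\lambda h_\delta)=\Pi f$. So (\ref{uprime}) says that $u'$ solves the same equation as $\bar u$ up to time $T\wedge t$. The second moments of $u'$ under $Q_2$ are bounded, because $dQ_2/dP\in L^2(P)$. Gronwall's lemma with the kernel $(s-r)^{-1/\alpha}$, applied to
\[
s\mapsto\sup_z\E_{Q_2}\big[\one_{\{s\le T\}}|\bar u(s,z)-u'(s,z)|^2\big],\qquad s\le t,
\]
shows that $\bar u=u'$ up to time $T\wedge t$.

Up to a null set, $A=\{X|_{[0,t]}\in\mathcal B\}$ for a Borel set $\mathcal B\subset C([0,t])$. Put $\bar A=\{\bar u(\cdot,0)|_{[0,t]}\in\mathcal B\}$. By (\ref{trace}),
\begin{equation}\label{incl}
A\cap\{T>t\}\subset\bar A\qquad\text{almost surely}.
\end{equation}
Write $\xi=W(k_1^{t,\delta})$ and $Y=W(h_\delta)$, and let $\bar\xi$ and $\bar Y$ be the same integrals with respect to $W_2$. Then
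\begin{equation}\label{shift}
|\bar\xi-\xi-\lambda\nu|\le\ve,\qquad|\bar Y-Y-\lambda|\le\ve,\qquad\frac{dQ_1}{dQ_2}=\frac{\varphi(\bar Y-\lambda)}{\varphi(\bar Y)}.
\end{equation}
The law of $(\bar u,W_2)$ under $Q_2$ is that of $(u,W)$ under $P$. Using (\ref{bad})--(\ref{shift}) and $g\ge0$, we get
\begin{align*}
\E[\one_Ag(\xi)\varphi(Y-\lambda)]&=\E_{Q_2}[\one_{\bar A}g(\bar\xi)\varphi(\bar Y-\lambda)]=\E_{Q_1}[\one_{\bar A}g(\bar\xi)\varphi(\bar Y)]\\
&\ge\E[\one_Ag(\xi+\lambda\nu)\varphi(Y+\lambda)]-C\Lambda\delta^{H/16}.
\end{align*}

\medskip
{\it Step 5: averaging over the shift.} Integrate the last inequality over $\lambda\in[-\Lambda,\Lambda]$. The left-hand side becomes at most $\E[\one_Ag(\xi)]$. Since $Y$ is standard normal, $\int_{|\lambda|>\Lambda}\E\varphi(Y+\lambda)d\lambda\le2\Lambda^{-2}$. Therefore
\[
\E[\one_Ag(\xi)]\ge\E\Big[\one_A\int_\R g(\xi-\nu Y+\nu z)\varphi(z)dz\Big]-C\Lambda^{-2}-C\Lambda^2\delta^{H/16}.
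\]
The inner integral is at least $g_*(\nu^2)\ge\gamma$, and both error terms are of order $\delta^{H/32}$. This proves (\ref{key}). \qed

\begin{thebibliography}{99}

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang (2006): {\em Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below.} Bull. Sci. Math. 130, 223--233.

\bibitem{Ch1} C. Chong (2020): {\em High-frequency analysis of parabolic stochastic PDEs.} Ann. Statist. 48, 1143--1167.

\bibitem{Ch2} C. Chong (2019): {\em High-frequency analysis of parabolic stochastic PDEs with multiplicative noise.} arXiv:1908.04145.

\bibitem{Co} R. Cont (2026): {\em $p$-roughness of paths and invariance of $p$-th variation.} arXiv:2609.18855.

\bibitem{DLMP} P. Das, R. \L ochowski, T. Matsuda and N. Perkowski (2023): {\em Level crossings of fractional Brownian motion.} arXiv:2308.08274.

\bibitem{DS} P. Das and A. Schied (2026): {\em Quadratic and $p$-th variation of random signed Takagi--Landsberg bridges.} arXiv:2609.21688.

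\bibitem{DOS} M. Davis, J. Ob\l\'oj and P. Siorpaes (2018): {\em Pathwise stochastic calculus with local times.} Ann. Inst. Henri Poincar\'e Probab. Stat. 54, 1--21.

\bibitem{DD} L. Debbi and M. Dozzi (2005): {\em On the solutions of nonlinear stochastic fractional partial differential equations in one spatial dimension.} Stochastic Process. Appl. 115, 1764--1781.

\bibitem{Ha} J. H\'ajek (1970): {\em A characterization of limiting distributions of regular estimates.} Z. Wahrsch. Verw. Gebiete 14, 323--330.

\bibitem{HJY} T. Hayashi, J. Jacod and N. Yoshida (2011): {\em Irregular sampling and central limit theorems for power variations: the continuous case.} Ann. Inst. Henri Poincar\'e Probab. Stat. 47, 1197--1218.

\bibitem{HL} J. Hu and C. Y. Lee (2026): {\em Sharp regularity and small ball probabilities for the stochastic heat equation on bounded domains.} arXiv:2609.08718.

\bibitem{KSXZ} D. Khoshnevisan, J. Swanson, Y. Xiao and L. Zhang (2013): {\em Weak existence of a solution to a differential equation driven by a very rough fBm.} Preprint.

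\bibitem{LHY} Y. Li, Y. Hu and L. Yan (2026): {\em Exact temporal variations and parameter estimation for space--time fractional stochastic heat equations driven by multiplicative noise.} arXiv:2610.04564.

\bibitem{LSY} Y. Li, H. Shu and L. Yan (2024): {\em Exact temporal variation for fractional stochastic heat equation driven by space-time white noise.} arXiv:2410.20426.

\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness (1968): {\em Fractional Brownian motions, fractional noises and applications.} SIAM Rev. 10, 422--437.

\bibitem{OT} C. Olivera and C. A. Tudor (2025): {\em Temporal quadratic and higher order variation for the nonlinear stochastic heat equation and applications to parameter estimation.} arXiv:2504.18450.

\bibitem{PiTa} V. Pipiras and M. S. Taqqu (2002): {\em Deconvolution of fractional Brownian motion.} J. Time Ser. Anal. 23, 487--501.

\bibitem{Pi} L. D. Pitt (1978): {\em Local times for Gaussian vector fields.} Indiana Univ. Math. J. 27, 309--330.

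\bibitem{PT} J. Posp\'i\v sil and R. Tribe (2007): {\em Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise.} Stoch. Anal. Appl. 25, 593--611.

\bibitem{Sw} J. Swanson (2007): {\em Variations of the solution to a stochastic heat equation.} Ann. Probab. 35, 2122--2159.

\bibitem{Wa} J. B. Walsh (1986): {\em An introduction to stochastic partial differential equations.} Lecture Notes in Math. 1180, 265--439, Springer.

\end{thebibliography}
\end{document}
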